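\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\en}[1]{\|#1\|_{V_\delta}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Horizon-Independent Second Order Shape Optimization for Nonlocal Interface Identification with Smoothly Truncated Kernels}}
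\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{Abstract.}
Shape Newton methods have been used to identify interfaces in nonlocal diffusion models. We give a convergence theory for the perimeter regularized problem with smooth data. The kernels are radial and smoothly truncated, integrable or singular, and carry arbitrary positive symmetric phase coefficients. As the horizon $\delta$ tends to zero, the shape gradient and Hessian at a smooth interface converge to those of the local transmission problem. Every smooth nondegenerate stationary interface of the local problem is the limit of nonlocal ones, with error $O(\delta^\theta)$ for all $\theta<1$. Near such an interface, the regularized shape Newton method converges quadratically in function space, with radius and constant independent of small $\delta$. This holds if the regularization contains the $H^1$ product on the interface and its weight is a sufficiently large multiple of the residual. With the $H^1(\Omega)$ product alone, for bounded kernels in the plane and prescribed or residual-proportional weights, the method breaks down or produces unbounded curvature for a residual set of smooth initial curves.

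\noindent\textbf{Keywords.} shape optimization, shape Newton method, nonlocal diffusion, asymptotic compatibility, loss of derivatives.
}

\section{Introduction}

In a nonlocal diffusion model, two points interact whenever their distance is below a horizon $\delta$. Such models admit rough solutions and are used to describe fracture and anomalous transport \cite{silling,du}. They are usually scaled so that a differential equation is recovered as $\delta\to0$, and a numerical method should remain reliable in this limit. This property is called asymptotic compatibility \cite{tiandu}. The local limit has been studied, for instance, for interface models \cite{capodaglio} and for the optimization of distributed coefficients \cite{evgrafov}.

Schuster, Vollmann and Schulz \cite{first} treated the identification of an interface in a nonlocal model as a shape optimization problem; see also \cite{ltn}. Schuster and Schulz \cite{source} then computed the second shape derivative and tested a Newton-like iteration on a moving mesh, without proving convergence. The iteration uses the linear second shape derivative of Schmidt and Schulz \cite{linear}, regularized by $\epsilon$ times the $H^1(\Omega)$ product. In \cite{linear}, quadratic convergence is expected if $\epsilon$ decreases along with the step. The closest convergence results known to us assume smoothness and invertibility properties in an abstract space \cite{riemann,linear}, or work with finitely many deformation fields \cite{sturm}. Second shape derivatives have recently been computed for the fractional torsion problem as well \cite{gnr}. We know of no earlier result on the local limit of shape Hessians or shape Newton iterates.

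In this work we show that second order shape optimization is asymptotically compatible, and that the choice of the regularization decides whether it converges. We assume smooth data, a positive perimeter weight, and smoothly truncated radial kernels with symmetric phase coefficients. Neither the contrast nor the fractional order $s\in(0,1)$ is restricted.
\begin{enumerate}
\item Near a smooth interface, the shape gradient is a smooth map from $H^{m+1}$ to $H^{m-1}$, for integers $m>d/2$, with bounds independent of $\delta$. At that interface the gradient and the Hessian converge in norm as $\delta\to0$ (Theorems \ref{thm:smooth} and \ref{thm:limit}). Each smooth nondegenerate stationary interface of the local problem is approximated by nonlocal ones at every rate below one (Corollary \ref{cor:interfaces}).
\item Suppose that the $H^1$ product on the interface is added to the regularization and that $\epsilon$ is a large multiple of the residual. Then the iteration converges quadratically near such an interface, uniformly for small $\delta$, and the whole sequence of iterates converges to the local one. Quadratic convergence also holds at a smooth nondegenerate stationary interface for any fixed horizon (Theorem \ref{thm:newton}).
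\item Without the added term, the undiscretized iteration loses one derivative per step. We prove this for bounded kernels in the plane. For prescribed or residual-proportional $\epsilon$, only a meagre set of smooth initial curves avoids both breakdown and unbounded curvature (Theorem \ref{thm:failure}).
\end{enumerate}

The main difficulty is that the state may jump or be singular across the interface, and has a layer of width $\delta$ there. We never differentiate the nonlocal state in the normal direction. Instead we solve the state equation for a whole family of parametrizations of one interface and average over the family. This is related to Angenent's parameter trick \cite{angenent}. Three further ingredients have precedents. Weights proportional to the residual are known for minimization problems with nonisolated solutions \cite{li}. Sobolev products on the surface are used numerically in \cite{sym,balzer}. For local problems, the dominance of the perimeter in the second variation is exploited in \cite{dambrine}.

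Sections \ref{sec:kernels} and \ref{sec:problem} introduce the model and the identification problem, and Section \ref{sec:basics} describes the iteration. In Section \ref{sec:uniform} we derive the uniform estimates and the local limit. Section \ref{sec:newton} proves quadratic convergence, and Section \ref{sec:failure} treats the iteration without the interface term. Three technical proofs are given in Appendix \ref{app}.

\section{Nonlocal Kernels and Energy Spaces}
\label{sec:kernels}

Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. Smooth always means $C^\infty$. An \emph{interface} is the boundary $\Gamma$ of a nonempty open set $\Omega_1$ of class $C^1$ with $\overline{\Omega_1}\subset\Omega$. We put $\Omega_2:=\Omega\setminus\overline{\Omega_1}$ and $\Omega_0:=\R^d\setminus\Omega$. For $0<\delta\le1$ we consider the kernel
\[
\gamma(x,y):=\sigma_\Gamma(x,y)\,k_\delta(x-y)
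\]
under the following assumptions.
\begin{itemize}
\item[(K1)] $\sigma_\Gamma=\sigma_{ij}$ on $\Omega_i\times\Omega_j$, with constants $\sigma_{ij}=\sigma_{ji}>0$ for $i,j\in\{0,1,2\}$.
\item[(K2)] $k_\delta(z)=\delta^{-d-2}|z/\delta|^{-\beta}\rho(|z/\delta|^2)$ with $0\le\beta<d+2$. The function $\rho\in C^\infty([0,\infty))$ is nonnegative, $\rho(0)>0$ and $\rho=0$ on $[1,\infty)$. It is normalized by $\int k_1(z)z_1^2\,dz=2$.
\end{itemize}
The kernel is bounded for $\beta=0$, integrable for $\beta<d$, and of fractional type for $\beta=d+2s$. The nonlocal bilinear form and its local counterpart are
\begin{align*}
A^\delta_\Gamma(u,v)&:=\frac12\iint(u(x)-u(y))(v(x)-v(y))\gamma(x,y)\,dy\,dx,\\
A^0_\Gamma(u,v)&:=\sum_{i=1,2}\sigma_{ii}\int_{\Omega_i}\nabla u\cdot\nabla v\,dx.
\end{align*}
To treat both at once, we define a measure space $(Y,\mu)$ and an operator $\Dc$. For $\delta>0$ let
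\[
Y:=\{(x,y):0<|x-y|<2\delta\},\quad d\mu:=\tfrac12\delta^{\beta-d-2}|x-y|^{-\beta}dy\,dx,\quad \Dc u:=u(x)-u(y).
\]
For $\delta=0$ let $Y:=\R^d$, $d\mu:=dx$ and $\Dc:=\nabla$. The \emph{energy space} is
\[
V_\delta:=\{u\in L^2(\R^d):u=0\text{ on }\Omega_0,\ \Dc u\in L^2(\mu)\},\qquad \en{u}:=\|\Dc u\|_{L^2(\mu)}.
\]
In particular $V_0=H^1_0(\Omega)$. Until the end of Section \ref{sec:newton}, constants are independent of $\delta$ in the range under consideration.

\begin{lemma}\label{lem:basic}
For all $\delta\in[0,1]$ and all interfaces,
\[
c\en{u}^2\le A^\delta_\Gamma(u,u)\le C\en{u}^2,\qquad \|u\|_{L^2}\le C\en{u},
\]
and $\en{u}\le C\|\nabla u\|_{L^2}$ on $H^1_0(\Omega)$. If $\Psi\in C^1(\R^d,\R^d)$ is the identity on $\Omega_0$ and $|D\Psi-I|\le\frac14$, then $c\en{u}\le\en{u\circ\Psi}\le C\en{u}$.
\end{lemma}

\begin{proof}
Let $\delta>0$ and $\Delta(z):=\|u(\cdot+z)-u\|_{L^2}$. Since $\Delta(Nz)\le N\Delta(z)$ for $N\in\mathbb N$, replacing $2\delta$ in the definition of $Y$ by another fixed multiple of $\delta$ gives a uniformly equivalent norm. This proves the first assertion and, after a change of variables, the last one. For $|z|<2$ choose $N$ with $\operatorname{diam}\Omega<N|z|\le\operatorname{diam}\Omega+2$. Then $\sqrt2\|u\|_{L^2}=\Delta(Nz)\le C\Delta(z)/|z|$. We also have $\Delta(z)\le|z|\|\nabla u\|_{L^2}$. The other two assertions follow by integration, because $\delta^{\beta-d-2}\int_{|z|<2\delta}|z|^{2-\beta}dz$ is a positive constant.
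\end{proof}

\section{The Interface Identification Problem}
\label{sec:problem}

In addition to (K1) and (K2), we always assume:
\begin{itemize}
\item[(S)] The functions $f_1,f_2,\bar u\in C^\infty(\overline\Omega)$ and the number $\nu>0$ are given and do not depend on $\delta$.
\end{itemize}
Let $f_\Gamma:=f_i$ on $\Omega_i$, and let $(\cdot,\cdot)$ be the $L^2(\Omega)$ product. By Lemma \ref{lem:basic} there are a unique \emph{state} $u_\delta\in V_\delta$ and a unique \emph{adjoint} $v_\delta\in V_\delta$ with
\[
A^\delta_\Gamma(u_\delta,\varphi)=(f_\Gamma,\varphi),\qquad A^\delta_\Gamma(\varphi,v_\delta)=-(u_\delta-\bar u,\varphi)\qquad\text{for all }\varphi\in V_\delta.
\]
As in \cite{source}, the task is to minimize the reduced functional
\[
J_\delta(\Gamma):=j_\delta(\Gamma)+\nu\int_\Gamma1\,ds,\qquad j_\delta(\Gamma):=\frac12\int_\Omega(u_\delta-\bar u)^2\,dx.
\]
The case $\delta=0$ is the classical problem for the transmission equation.

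\begin{remark}\label{rem:scope}
The analysis in \cite{source} assumes $\bar u\in H^2(\Omega)$ and kernels with two bounded derivatives away from the diagonal. Our smoothness assumptions are stronger conditions of the same kind. They exclude kernels that jump at the horizon, which are used in the experiments of \cite{source}. An exact state is in general not smooth across its interface, so (S) refers to smoothed measurements.
\end{remark}

The next estimate is of a standard type. We need it to be uniform with respect to the interface.

\begin{lemma}\label{lem:consistency}
Let $\Sigma$ be a smooth interface. There are $K\in\mathbb N$ and a $C^K$-neighborhood of $\Sigma$ such that, for all interfaces in this neighborhood, $u_0$ and $v_0$ are uniformly Lipschitz continuous and
\[
\en{u_\delta-u_0}+\en{v_\delta-v_0}\le C\delta^{1/2},\qquad |j_\delta-j_0|\le C\delta\qquad(0\le\delta\le1).
\]
\end{lemma}

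\begin{proof}
See Appendix \ref{app:consistency}.
\end{proof}

\section{Shape Derivatives and the Newton Iteration}
\label{sec:basics}

Fix a smooth interface $\Sigma$ and an integer $m>d/2$. For $d\le3$ one may take $m=2$. We write $H^s$ and $\|\cdot\|_s$ for the Sobolev spaces and norms of scalar or vector functions on $\Sigma$. The space $H^m$ is an algebra, it multiplies $H^{m-1}$ into itself, and composition with a smooth function is a smooth map on $H^m$.

For small $h\in H^{m+1}$, the map $X:=\Id+h$ is a $C^1$ embedding of $\Sigma$. Its image $\Sigma_h$ is an interface, and we write $J_\delta(h):=J_\delta(\Sigma_h)$ and $j_\delta(h):=j_\delta(\Sigma_h)$. The outer unit normal $n(h)$, the metric $\mathsf g(h)$ and the area factor $\omega(h)$, all pulled back to $\Sigma$, are smooth functions of $h$ with values in $H^m$. We put $n_\Sigma:=n(0)$.

Let $\Vb,\Wb$ be smooth vector fields, $V:=\Vb\circ X$ and $W:=\Wb\circ X$. The \emph{shape derivative} at $\Gamma=\Sigma_h$ is $J_\delta'(\Gamma)[\Vb]=DJ_\delta(h)[V]$. The \emph{linear second shape derivative} of \cite{linear} is
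\[
J_\delta''(\Gamma)[\Vb,\Wb]:=\partial_{t_1}\partial_{t_2}\big|_{t_1=t_2=0}J_\delta\big((\Id+t_1\Vb+t_2\Wb)(\Gamma)\big)=D^2J_\delta(h)[V,W].
\]
Their existence is part of Theorem \ref{thm:smooth}.

\begin{definition}
An interface is \emph{stationary} if $J_\delta'$ vanishes there. A smooth stationary interface $\Sigma$ is \emph{nondegenerate} if the second variation $(w,\tilde w)\mapsto D^2J_\delta(0)[wn_\Sigma,\tilde wn_\Sigma]$ has trivial kernel in $C^\infty(\Sigma)$.
\end{definition}

Let $\alpha\ge0$. Given $\Gamma_k$ and $\epsilon_k>0$, the regularized Newton step $\Wb_k\in H^1_0(\Omega,\R^d)$ solves
\begin{equation}\label{eq:ambient}
J_\delta''(\Gamma_k)[\Vb,\Wb_k]+\epsilon_k\Big((\Vb,\Wb_k)_{H^1(\Omega)}+\alpha(\Vb,\Wb_k)_{H^1(\Gamma_k)}\Big)=-J_\delta'(\Gamma_k)[\Vb]
\end{equation}
for all test fields $\Vb$, and $\Gamma_{k+1}:=(\Id+\Wb_k)(\Gamma_k)$. For $\alpha=0$ this is the iteration of \cite{source} before discretization.

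Test fields supported away from $\Gamma_k$ show that $\Wb_k$ is the extension of its trace with least $H^1(\Omega)$ norm. Let $\langle\Lambda(h)W,V\rangle$ be the $H^1(\Omega)$ product of the least-norm extensions of $W\circ X^{-1}$ and $V\circ X^{-1}$, and set
\[
M(h)W:=\Lambda(h)W+\alpha\big(\omega W-\di_\Sigma(\omega\,\mathsf g^{-1}\nabla_\Sigma W)\big).
\]
We therefore work with \eqref{eq:ambient} in the form
\begin{equation}\label{eq:newton}
D^2J_\delta(h_k)[V,W_k]+\epsilon_k\langle M(h_k)W_k,V\rangle=-DJ_\delta(h_k)[V]\ \text{ for all smooth }V,\qquad h_{k+1}:=h_k+W_k.
\end{equation}
At a stationary iterate we set $W_k:=0$. The surface $\Sigma$ serves only as a chart, since \eqref{eq:ambient} does not refer to it.

\section{Shape Derivatives Uniformly in the Horizon}
\label{sec:uniform}

We first construct a family of parametrizations of $\Sigma_h$. Let $\pi$ be the nearest point projection onto $\Sigma$, let $\sd$ be the signed distance, and let $T_\ell:=\{|\sd|<\ell\}$. Choose $\ell_0\le1$ such that $\pi$ and $\sd$ are smooth on $\overline{T_{2\ell_0}}\subset\Omega$, and choose $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$. For $0<\ell\le\ell_0$, and for $\tau$ in a ball $Q\subset\R^d$ with center $0$ and radius less than $\ell_0$, put
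\begin{gather*}
\psi_\tau(x):=\pi(\pi(x)+\tau),\qquad \phi_\tau(x):=x+\eta(\sd(x)/\ell_0)\big(\psi_\tau(x)-\pi(x)\big),\\
E_\ell h(x,\tau):=\eta(\sd(x)/\ell)\,h(\psi_\tau(x)).
\end{gather*}
We take $Q$ so small that $|D\phi_\tau-I|\le\frac18$ and that $\psi_\tau$ restricts to a diffeomorphism of $\Sigma$. On $\Sigma$ we have
\begin{equation}\label{eq:sameimage}
\phi_\tau+E_\ell h(\cdot,\tau)=(\Id+h)\circ\psi_\tau .
\end{equation}
The image of $\Sigma$ under this map is therefore $\Sigma_h$, for every $\tau$ and every $\ell$.

For each integer $s$, positive or negative,
\begin{equation}\label{eq:key}
\sup_{x\in\R^d}\Big(\|E_\ell h(x,\cdot)\|_{H^s(Q)}+\|D_xE_\ell h(x,\cdot)\|_{H^s(Q)}\Big)\le C_s\big(\|h\|_{s+1}+\ell^{-1}\|h\|_s\big),
\end{equation}
where $H^{-s}(Q)$ is the dual of $H^s_0(Q)$ for $s>0$. Indeed, $h\mapsto h\circ\pi$ is bounded from $H^s(\Sigma)$ to $H^s(T_{2\ell_0})$. This is clear in tubular coordinates for $s\ge0$, and follows for $s<0$ by integrating the test function along the normals. The function $\tau\mapsto h(\psi_\tau(x))$ is the restriction of a translate of $h\circ\pi$, so the chain rule gives \eqref{eq:key}.

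\begin{theorem}[Uniform smoothness]\label{thm:smooth}
There are $r>0$ and constants $C_k$, independent of $\delta\in[0,1]$, with the following property. The functional $j_\delta$ is smooth on $B_r:=\{\|h\|_{m+1}<r\}$, and
\[
Dj_\delta(h)[V]=\int_\Sigma g_\delta(h)\cdot V\,ds,
\]
where $g_\delta:B_r\to H^{m-1}$ is smooth and $\sup_{B_r}\|D^kg_\delta\|\le C_k$ for all $k\ge0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: One deformation.}
Let $\Psi$ be a $C^1$ map with $|D\Psi-I|<\frac14$ which is the identity outside $T_{\ell_0}$. For $\delta>0$ define on $Y$
\begin{gather*}
Z\Psi(x,y):=\Big(\frac{\Psi(x)-\Psi(y)}{|x-y|},\,D\Psi(x),\,D\Psi(y)\Big),\\
b(\xi,F,F'):=\sigma_\Sigma(x,y)\,|\xi|^{-\beta}\rho\big(|\xi|^2|x-y|^2/\delta^2\big)\det F\det F'.
\end{gather*}
For $\delta=0$ let $Z\Psi:=D\Psi$ and $b(F):=\sigma_{ii}(\det F)F^{-1}F^{-\top}$ on $\Omega_i$. The values of $Z\Psi$ lie in a fixed compact set, on which $|\xi|\ge\frac34$. After a cutoff outside this set, $b$ and all its derivatives with respect to its displayed arguments are bounded uniformly in $x$, $y$ and $\delta$.

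The Lagrangian for the interface $\Psi(\Sigma)$, pulled back by $\Psi$, is
\[
\mathfrak L(\Psi,U,P)=\int_Y b(Z\Psi)\,\Dc U\cdot\Dc P\,d\mu+\sum_{i=1,2}\int_{\Omega_i}\Big(\tfrac12(U-\bar u\circ\Psi)^2-(f_i\circ\Psi)P\Big)\det D\Psi\,dx.
\]
Here the $\Omega_i$ are the phases of $\Sigma$. Pairs with $|x-y|\ge2\delta$ do not contribute, because their images are more than $\delta$ apart. The functions $U=u_\delta\circ\Psi$ and $P=v_\delta\circ\Psi$ solve $\partial_P\mathfrak L=0$ and $\partial_U\mathfrak L=0$. These equations are uniformly coercive by Lemma \ref{lem:basic}. Hence $U$, $P$ and $j_\delta(\Psi(\Sigma))=\mathfrak L(\Psi,U,P)$ are smooth functions of $\Psi$ in the $C^1$ topology. The derivative of $j_\delta$ in a direction $\dot\Psi$ is
\begin{equation}\label{eq:volume}
\partial_\Psi\mathfrak L[\dot\Psi]=\int_YS\cdot Z\dot\Psi\,d\mu+\int_\Omega S'\cdot(\dot\Psi,D\dot\Psi)\,dx,\qquad S:=b'(Z\Psi)\,\Dc U\cdot\Dc P.
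\end{equation}
On each phase, $S'$ is a polynomial of degree at most two in $(U,P)$, whose coefficients are smooth functions of $(\Psi,D\Psi)$.

\textbf{Step 2: A family of deformations.}
Since $m>d/2$, the space $\Ab:=H^m(Q)$ is an algebra of continuous functions. We consider $\Psi_\tau:=\phi_\tau+\Theta(\cdot,\tau)$, where $\Theta\in C^1(\R^d;\Ab^d)$ vanishes outside $T_{\ell_0}$ and has small norm. Step 1 applies to each $\Psi_\tau$.

The difference quotient in $Z\Psi$ is an average of $D\Psi$ along a segment, applied to a unit vector. Thus $\Theta\mapsto Z\Psi$ is a bounded affine map into $L^\infty(Y;\Ab)$, componentwise. Composition with a smooth function is a smooth map on $\Ab$. On bounded sets, each of its derivatives is controlled by finitely many derivatives of that function. Consequently $b(Z\Psi)$ and $b'(Z\Psi)$ are smooth functions of $\Theta$ with values in $L^\infty(Y;\Ab)$, with bounds independent of $\delta$. The same holds in $L^\infty(\Omega;\Ab)$ for the other coefficients.

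By Fubini's theorem,
\[
H^m(Q;L^2(\mu))=L^2(Y;\Ab),
\]
and $L^\infty(Y;\Ab)$ multiplies this space into itself. Therefore
\[
\mathbf A(\Theta):H^m(Q;V_\delta)\to H^m(Q;V_\delta^*),\qquad U\mapsto\Dc^*\big(b(Z\Psi)\Dc U\big),
\]
is bounded and depends smoothly on $\Theta$, again with uniform bounds. The operator $\mathbf A(0)$ acts for each $\tau$ as a uniformly coercive operator $V_\delta\to V_\delta^*$, and every $\tau$-derivative of this family is uniformly bounded. The same is then true of the derivatives of the inverse family. So $\mathbf A(0)$ has a uniformly bounded inverse. By a Neumann series, so has $\mathbf A(\Theta)$ on a ball independent of $\delta$.

The space $L^2(\Omega;\Ab)$ of right-hand sides embeds uniformly into $H^m(Q;V_\delta^*)$, by Lemma \ref{lem:basic}. We solve first the state equation and then the adjoint equation. This gives smooth maps $\Theta\mapsto U,P\in H^m(Q;V_\delta)$ with uniformly bounded derivatives. Their values at $\tau$ are the solutions of Step 1 for $\Psi_\tau$. Taking products, we obtain a smooth map
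\[
\Theta\mapsto\mathbf S(\Theta):=(S,S')\in L^1(Y;\Ab)\times L^1(\Omega;\Ab)
\]
with uniformly bounded derivatives.

\textbf{Step 3: Averaging.}
Let $\Theta=E_\ell h$ lie in the ball of Step 2, and let $V$ be smooth. By \eqref{eq:sameimage}, formula \eqref{eq:volume} with $\Psi=\Psi_\tau$ and $\dot\Psi=E_{\ell_0}V(\cdot,\tau)$ gives $Dj_\delta(h)[V]$ for \emph{every} $\tau$. Multiply it by a fixed $\chi\in C_c^\infty(Q)$ with integral one, and integrate over $Q$. We get $Dj_\delta(h)[V]=\langle R\,\mathbf S(E_\ell h),V\rangle$, where
\[
\langle R(S,S'),V\rangle:=\int_Y\int_Q\chi S\cdot ZE_{\ell_0}V\,d\tau\,d\mu+\int_\Omega\int_Q\chi S'\cdot(E_{\ell_0}V,D_xE_{\ell_0}V)\,d\tau\,dx.
\]
In the inner integrals we pair $H^m_0(Q)$ with $H^{-m}(Q)$. Estimate \eqref{eq:key} with $s=-m$ gives
\[
|\langle R(S,S'),V\rangle|\le C\big(\|S\|_{L^1(Y;\Ab)}+\|S'\|_{L^1(\Omega;\Ab)}\big)\|V\|_{1-m}.
\]
Thus $R$ is a uniformly bounded linear map into $H^{m-1}$, and
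\begin{equation}\label{eq:rep}
g_\delta(h)=R\,\mathbf S(E_\ell h).
\end{equation}
The theorem follows with $\ell=\ell_0$, because $E_{\ell_0}:H^{m+1}\to C^1(\R^d;\Ab^d)$ is bounded by \eqref{eq:key} with $s=m$.
\end{proof}

So far the tracking term could be of order two, like the perimeter. The freedom to choose $\ell$ in \eqref{eq:rep} shows that it is a compact perturbation.

\begin{lemma}\label{lem:lower}
For $\delta\in[0,1]$ and $0<\ell\le\ell_0$,
\[
\|Dg_\delta(0)W\|_{m-1}\le Ce_\delta(\ell)\big(\|W\|_{m+1}+\ell^{-1}\|W\|_m\big),
\]
where $e_\delta(\ell)\le C(\ell+\delta)^{1/4}$, and $e_\delta(\ell)\to0$ as $\ell\to0$ for each fixed $\delta$. In particular, $Dg_\delta(0):H^{m+1}\to H^{m-1}$ is compact.
\end{lemma}

\begin{proof}
Let $Y_\ell$ be the set of pairs in $Y$ with at least one point in $T_\ell$. For $\delta=0$ let $Y_\ell:=T_\ell$. With $U,P$ taken at $\Theta=0$, set
\[
e_\delta(\ell):=\ell^{1/2}+\sum_{F\in\{U,P\}}\Big(\|\Dc F\|_{L^2(Y_\ell;\Ab)}+\|F\|_{L^2(T_\ell;\Ab)}\Big).
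\]
For fixed $\delta$, this tends to zero by dominated convergence.

We have $U(\tau)=u_0\circ\phi_\tau+(u_\delta-u_0)\circ\phi_\tau$, and similarly for $P$. The first summand is uniformly Lipschitz. The second has energy norm at most $C\delta^{1/2}$, by Lemmas \ref{lem:basic} and \ref{lem:consistency}. So the norms in $e_\delta(\ell)$ are at most $C(\ell+\delta)^{1/2}$ if $\Ab$ is replaced by $L^2(Q)$. They are bounded if $\Ab$ is replaced by $H^{2m}(Q)$, by Step 2 with $2m$ in place of $m$. The inequality $\|F\|_{H^m}^2\le C\|F\|_{L^2}\|F\|_{H^{2m}}$ on $Q$ and the Cauchy--Schwarz inequality yield $e_\delta(\ell)\le C(\ell+\delta)^{1/4}$.

Now let a dot denote the derivative at $\Theta=0$ in the direction $E_\ell W$, and put $N:=\|W\|_{m+1}+\ell^{-1}\|W\|_m$. By \eqref{eq:key}, the derivative of every coefficient has $L^\infty(\Ab)$ norm at most $CN$. It vanishes outside $Y_\ell$ or $T_\ell$, respectively. The differentiated state and adjoint equations therefore give
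\[
\|\dot U\|_{H^m(Q;V_\delta)}+\|\dot P\|_{H^m(Q;V_\delta)}\le CNe_\delta(\ell).
\]
Every term of $\dot{\mathbf S}$ contains $\dot U$, $\dot P$ or a differentiated coefficient. Hence its $L^1(\Ab)$ norm is at most $CNe_\delta(\ell)$, and \eqref{eq:rep} proves the estimate. Compactness follows because $H^{m+1}$ embeds compactly into $H^m$.
\end{proof}

\begin{theorem}[Local limit of gradient and Hessian]\label{thm:limit}
For every $\theta\in(0,1)$,
\[
\|g_\delta(0)-g_0(0)\|_{m-1}\le C_\theta\delta^\theta,\qquad\text{and}\qquad \lim_{\delta\to0}\|Dg_\delta(0)-Dg_0(0)\|_{H^{m+1}\to H^{m-1}}=0.
\]
For all $h\in B_r$ and $W\in H^{m+1}$, we have $g_\delta(h)\to g_0(h)$ and $Dg_\delta(h)W\to Dg_0(h)W$ in $H^{m-1}$.
\end{theorem}

\begin{proof}
Choose $m'\ge m$ with $H^{m'+1}\subset C^K$, where $K$ is from Lemma \ref{lem:consistency}. For $\|V\|_{m'+1}=1$ consider $\varphi(t):=(j_\delta-j_0)(tV)$ on a small fixed interval. Then $|\varphi|\le C\delta$, and $|\varphi^{(k)}|\le C_k$ by Theorem \ref{thm:smooth}. The Landau--Kolmogorov inequality gives $|\varphi'(0)|\le C_k\delta^{1-1/k}$. In other words,
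\[
\|g_\delta(0)-g_0(0)\|_{-m'-1}\le C_k\delta^{1-1/k}\qquad\text{for every }k\ge2.
\]
By Theorem \ref{thm:smooth}, the same difference is bounded in every Sobolev space. Interpolation proves the first assertion.

Taking $\Sigma_h$ as the reference surface, we get $g_\delta(h)\to g_0(h)$ for smooth $h\in B_r$. The uniform Lipschitz bound extends this to all of $B_r$. The uniform bound for $D^2g_\delta$ then gives the convergence of $Dg_\delta(h)W$, by comparison with difference quotients.

Finally, let $\delta_i\to0$ and $\|W_i\|_{m+1}\le1$. After passing to a subsequence, $W_i\to W$ weakly in $H^{m+1}$ and strongly in $H^m$. Lemma \ref{lem:lower} gives
\[
\limsup_i\|(Dg_{\delta_i}(0)-Dg_0(0))(W_i-W)\|_{m-1}\le C\ell^{1/4}\qquad\text{for every }\ell\le\ell_0.
\]
Since also $(Dg_{\delta_i}(0)-Dg_0(0))W\to0$, the convergence holds in operator norm.
\end{proof}

The gradient of $J_\delta$ is $G_\delta(h):=g_\delta(h)-\nu\di_\Sigma(\omega\,\mathsf g^{-1}\nabla_\Sigma X)$. If $h$ is smooth, composing $X$ with the flow of a tangential field does not change $J_\delta$, so $G_\delta(h)$ is normal to $\Sigma_h$. By density, after decreasing $r$ if necessary,
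\begin{equation}\label{eq:normal}
G_\delta(h)=p_\delta(h)\,n(h)\quad\text{on }B_r,\qquad p_\delta:=G_\delta\cdot n:B_r\to H^{m-1}.
\end{equation}
We call $p_\delta$ the \emph{residual}. It inherits the bounds and limits of Theorems \ref{thm:smooth} and \ref{thm:limit}, and $\Sigma_h$ is stationary if and only if $p_\delta(h)=0$.

\medskip
\noindent\textbf{Assumption (N).} The smooth interface $\Sigma$ is stationary and nondegenerate for $J_{\delta_*}$, where $\delta_*\in[0,1]$. If $\delta_*>0$, we put $I:=\{\delta_*\}$. If $\delta_*=0$, we put $I:=[0,\delta_0]$, where $\delta_0>0$ will be chosen sufficiently small.
\medskip

For $\delta_*=0$ this is an assumption on the local problem only. Under (N), the second variation is represented by
\[
\Hc w:=Dp_{\delta_*}(0)[wn_\Sigma]=\nu\big(-\Delta_\Sigma+H_\Sigma^2-|A_\Sigma|^2\big)w+n_\Sigma\cdot Dg_{\delta_*}(0)[wn_\Sigma],
\]
where $A_\Sigma$ is the second fundamental form and $H_\Sigma$ is its trace. By Lemma \ref{lem:lower}, $\Hc:H^{m+1}\to H^{m-1}$ is Fredholm of index zero for every integer $m>d/2$. As $m$ increases, the kernel can only shrink and the annihilator of the range can only grow. Both have the same dimension, so the kernel is independent of $m$ and consists of smooth functions. Hence $\Hc$ is an isomorphism. Reparametrizations of $\Sigma$ are stationary, so $Dp_{\delta_*}(0)$ vanishes on tangential fields, and
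\begin{equation}\label{eq:tangential}
Dp_{\delta_*}(0)W=\Hc(n_\Sigma\cdot W).
\end{equation}

\begin{corollary}[Convergence of stationary interfaces]\label{cor:interfaces}
Assume (N). There are $r_1>0$ and $\delta_0>0$ such that, for each $\delta\in I$, exactly one normal graph $\Sigma_{wn_\Sigma}$ with $\|w\|_{m+1}\le r_1$ is stationary for $J_\delta$. Denote it by $\Gamma^\delta$ and its height by $w_\delta$. If $\delta_*=0$, then
\[
\|w_\delta\|_{m+1}\le C_\theta\delta^\theta\qquad\text{for every }\theta\in(0,1).
\]
If the second variation at $\Sigma$ is coercive in $H^1$, then $r_1$ and $\delta_0$ can be chosen so that, in addition,
\[
J_\delta(wn_\Sigma)\ge J_\delta(\Gamma^\delta)+c\|w-w_\delta\|_1^2\qquad\text{for }\|w\|_{m+1}\le r_1,\ \delta\in I.
\]
\end{corollary}

\begin{proof}
By Theorems \ref{thm:smooth} and \ref{thm:limit}, the map $w\mapsto w-\Hc^{-1}p_\delta(wn_\Sigma)$ has Lipschitz constant at most $\frac12$ on a small ball, uniformly for $\delta\in I$. It maps the ball into itself if $\delta_0$ is small. Its unique fixed point satisfies $\|w_\delta\|_{m+1}\le C\|p_\delta(0)\|_{m-1}$, which gives the rate.

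The Hessian of $w\mapsto J_\delta(wn_\Sigma)$ differs from $\Hc$ by a symmetric operator that is small from $H^{m+1}$ to $H^{m-1}$. By duality it is small from $H^{1-m}$ to $H^{-1-m}$, and by interpolation it is small from $H^1$ to $H^{-1}$. Coercivity therefore persists, and Taylor's formula gives the last assertion.
\end{proof}

\begin{example}
Assumption (N) with $\delta_*=0$ can be met for every choice of the $\sigma_{ij}$. Let $\Omega$ be a ball and $\Sigma$ a concentric sphere. Take a radial $v_*\in C_c^\infty(\Omega)$ equal to one near $\overline{\Omega_1}$. Take a smooth radial $F$ with $F=-\nu H_\Sigma$ and $\partial_nF>\nu|A_\Sigma|^2$ on $\Sigma$. For $t>0$ put $f_1:=tF$, $f_2:=0$ and $\bar u:=t^{-1}\sigma_{22}\Delta v_*$. The state is $t\tilde u$, with $\tilde u$ independent of $t$. Testing its equation with $v_*$ gives, for $\Gamma$ near $\Sigma$,
\[
J_0(\Gamma)=\mathrm{const}+\nu\int_\Gamma1\,ds+\int_{\Omega_1}F\,dx+\frac{t^2}2\|\tilde u\|^2_{L^2}.
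\]
Without the last term, $\Sigma$ is stationary with coercive second variation. By Theorem \ref{thm:smooth} and the preceding proof, for small $t$ there is a locally unique stationary normal graph with coercive second variation. By uniqueness it is a sphere.
\end{example}

The averaging argument also applies to the volume part of the regularization. Results of this kind are known for Dirichlet-to-Neumann operators; see \cite{lannes}.

\begin{lemma}\label{lem:DN}
For $-\frac12\le s\le m-\frac12$, the map $h\mapsto\Lambda(h)$ is smooth from a neighborhood of $0$ in $H^{m+1}$ to the bounded operators $H^{s+1}\to H^s$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:DN}.
\end{proof}

\section{Horizon-Independent Quadratic Convergence}
\label{sec:newton}

\begin{theorem}\label{thm:newton}
Let $\alpha>0$ and assume (N). There are positive constants $\delta_0,r_0,\epsilon_0,\lambda_0,C$ such that the following holds for all $\delta\in I$ and all $\|h_0\|_{m+1}\le r_0$. Choose the weights so that
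\begin{equation}\label{eq:rule}
\lambda_0\|p_\delta(h_k)\|_{m-1}\le\epsilon_k\le\epsilon_0.
\end{equation}
\begin{enumerate}
\item[(i)] The range \eqref{eq:rule} is never empty. At each nonstationary iterate, \eqref{eq:newton} has a unique solution $W_k\in H^{m+1}$. The iterates converge in $H^{m+1}$ to some $h_\infty$ with $\Sigma_{h_\infty}=\Gamma^\delta$, and
\[
\|h_{k+1}-h_\infty\|_{m+1}\le C\epsilon_k\|h_k-h_\infty\|_{m+1}.
\]
\item[(ii)] If $\epsilon_k=\min\{\lambda\|p_\delta(h_k)\|_{m-1},\epsilon_0\}$ with a fixed $\lambda\ge\lambda_0$, then
\[
\|h_{k+1}-h_\infty\|_{m+1}\le C\lambda\|h_k-h_\infty\|_{m+1}^2.
\]
\item[(iii)] Let $\delta_*=0$, and let $h_k^\delta$ be the iterates from (ii) with a common starting point. Then
\[
\lim_{\delta\to0}\ \sup_k\|h_k^\delta-h_k^0\|_{m+1}=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Rescaling the tangential equation.}
By \eqref{eq:normal}, the Newton equation at $h$ reads
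\begin{equation}\label{eq:strong}
n\,Dp_\delta W+p_\delta\,DnW+\epsilon MW=-p_\delta n.
\end{equation}
Let $\Pi:=I-nn^\top$. Since $|n|=1$, the field $DnW$ is tangential. We multiply \eqref{eq:strong} by the invertible matrix $nn^\top+\epsilon^{-1}\Pi$ and obtain the equivalent equation
\[
\Bc(\delta,h,\epsilon,p_\delta/\epsilon)W=-p_\delta n,
\]
where
\[
\Bc(\delta,h,\epsilon,\zeta)W:=n\,Dp_\delta W+\Pi MW+\epsilon\,nn^\top MW+\zeta\,DnW.
\]
We regard $\zeta\in H^{m-1}$ as an independent variable. The operator $\Bc$ is bounded from $H^{m+1}$ to $H^{m-1}$, and it is also defined for $\epsilon=0$. By \eqref{eq:tangential},
\[
\Bc(\delta_*,0,0,0)W=n_\Sigma\,\Hc(n_\Sigma\cdot W)+\Pi M(0)W.
\]
This operator is invertible. Indeed, its normal component determines $n_\Sigma\cdot W$, because $\Hc$ is an isomorphism. It remains to invert $\Pi M(0)$ on tangential fields. There $\alpha\Pi(1-\Delta_\Sigma)$ is a positive, symmetric, elliptic operator of order two. The operator $\Pi\Lambda(0)$ is nonnegative, and it is compact by Lemma \ref{lem:DN}. Their sum is injective and has index zero.

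By Theorems \ref{thm:smooth} and \ref{thm:limit} and Lemma \ref{lem:DN}, there are $r_2,\epsilon_0,\delta_0>0$ and $\lambda_0\ge1$ such that $\Bc$ has a uniformly bounded inverse for
\[
\delta\in I,\qquad\|h\|_{m+1}\le r_2,\qquad0\le\epsilon\le\epsilon_0,\qquad\|\zeta\|_{m-1}\le1/\lambda_0.
\]
The surface $\Sigma_h$ is the normal graph of $\sd\circ X\circ(\pi\circ X)^{-1}$. Composition and inversion of $H^s$ diffeomorphisms of a closed manifold are continuous if $s$ exceeds half the dimension plus one \cite{ikt}. So we may take $r_2$ small enough that this height function has norm at most $r_1$.

\textbf{Step 2: The iteration.}
Put $\varrho_k:=\|p_\delta(h_k)\|_{m-1}$. If $\|h_k\|_{m+1}\le r_2$ and \eqref{eq:rule} holds, Step 1 gives
\[
\|W_k\|_{m+1}\le C_1\varrho_k.
\]
The normal component of \eqref{eq:strong} is $p_\delta+Dp_\delta W_k=-\epsilon_kn\cdot MW_k$. If $h_{k+1}$ also lies in the ball of radius $r_2$, Taylor's formula yields
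\[
\varrho_{k+1}\le C\big(\epsilon_k\|W_k\|_{m+1}+\|W_k\|_{m+1}^2\big)\le C_2\epsilon_k\varrho_k.
\]
Decrease $\epsilon_0$ so that $C_2\epsilon_0\le\frac12$. Since $\varrho_0\le Cr_0+\|p_\delta(0)\|_{m-1}$, we can choose $r_0$ and $\delta_0$ so that $r_0+2C_1\varrho_0\le r_2$ and $\lambda_0\varrho_0\le\epsilon_0$. By induction, all iterates stay in the ball, $\varrho_{k+1}\le\varrho_k/2$, and the range \eqref{eq:rule} is nonempty.

Hence $h_k\to h_\infty$ with $p_\delta(h_\infty)=0$. By Corollary \ref{cor:interfaces}, $\Sigma_{h_\infty}=\Gamma^\delta$. Summing the steps and using the Lipschitz bound for $p_\delta$, we find
\[
\|h_k-h_\infty\|_{m+1}\le2C_1\varrho_k\le C\|h_k-h_\infty\|_{m+1}.
\]
Together with the estimate for $\varrho_{k+1}$, this proves (i) and (ii).

\textbf{Step 3: The limit $\delta\to0$.}
Suppose that $h_k^\delta\to h_k^0$. By Theorems \ref{thm:smooth} and \ref{thm:limit}, the residuals converge in $H^{m-1}$. If their limit is zero, then $W_k^\delta\to0=W_k^0$. Otherwise $\epsilon_k$ and $\zeta$ converge, and the operators $\Bc$ converge strongly. Their inverses are uniformly bounded, so again $W_k^\delta\to W_k^0$. By induction, $h_k^\delta\to h_k^0$ for each $k$. The convergence is uniform in $k$, because $\|W_k^\delta\|_{m+1}\le C2^{-k}$.
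\end{proof}

\begin{remark}
The weights can be chosen without knowing $\Sigma$. For $d\le3$ and $m=2$, the quantity $\|p_\delta(h_k)\|_1$ is uniformly equivalent to the $H^1(\Gamma_k)$ norm of the density of $J_\delta'(\Gamma_k)$. By (i), a sufficiently large multiple of that norm, capped at $\epsilon_0$, also gives quadratic convergence.
\end{remark}

\section{Failure of the Volume Regularization Alone}
\label{sec:failure}

We now take $\alpha=0$, as in \cite{source}. Throughout this section $d=2$, $\beta=0$, and $\delta\in(0,1]$ is fixed. Sobolev spaces are taken on the circle $\T$, a prime denotes the derivative on $\T$, and $|D|$ is the Fourier multiplier with symbol $|\xi|$.

Let $\Ec$ be the set of smooth, positively oriented embeddings $X:\T\to\R^2$ that enclose a compact subset of $\Omega$. It is open in $C^\infty(\T,\R^2)$, and so it is a Baire space. We write $\omega:=|X'|$ and $\tb:=X'/\omega$. The outer normal $n$ and the curvature $\kappa$ satisfy $\tb'=-\omega\kappa n$. The iteration is $X_{k+1}:=X_k+W_k$. It \emph{breaks down} if the Newton equation at a nonstationary iterate does not have exactly one smooth solution, or if $X_{k+1}\notin\Ec$.

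\begin{lemma}\label{lem:hadamard}
Near every curve in $\Ec$ we have $Dj_\delta(X)[V]=\int_\T\omega\,q(X)\,n\cdot V$, where $q$ is a smooth map from $H^m$ to $H^m$ for every integer $m\ge2$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:hadamard}.
\end{proof}

The residual, as a density with respect to the parameter, is therefore $p=\omega(\nu\kappa+q)$.

\medskip
\noindent\textbf{Assumption (R).} We have $\epsilon_k=\varepsilon_k(X_k)$, where each function $\varepsilon_k$ is positive and smooth on an $H^3$-neighborhood of every nonstationary curve in $\Ec$.
\medskip

This covers the constant weight of \cite{source}, every prescribed positive sequence, and the rule $\epsilon_k=\lambda\|p(X_k)\|_1$.

For a field $W$ put $a:=n\cdot W'/\omega$. The derivatives of $n$, $\omega$ and $\omega\kappa$ in the direction $W$ are $-a\tb$, $\tb\cdot W'$ and $-a'$. So \eqref{eq:strong} is equivalent to the following system for $(W,a)$:
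\begin{align}
\epsilon\,\tb\cdot\Lambda W-pa&=0,\label{eq:s1}\\
n\cdot W'-\omega a&=0,\label{eq:s2}\\
-\nu a'+q\,\tb\cdot W'+\omega\,DqW+\epsilon\,n\cdot\Lambda W&=-p.\label{eq:s3}
\end{align}
The loss of a derivative comes from \eqref{eq:s1}. The residual $p$ contains two derivatives of $X$, whereas inverting $\Lambda$ gains only one.

\begin{lemma}\label{lem:step}
Assume (R). Let $X\in\Ec$ be nonstationary, and suppose that the Newton equation at $X$ has exactly one smooth solution. Let $m\ge2$ be an integer. Then the same holds at all smooth curves in an $H^{m+1}$-neighborhood of $X$, and $X\mapsto(W,a)$ extends to a smooth map from this neighborhood to $H^m$. With $y:=n\cdot\dot X$, its derivative at $X$ in the direction $\dot X$ satisfies
\begin{equation}\label{eq:symbol}
\dot W\equiv\frac{\nu a}{2\epsilon\omega}\,(|D|y)\,\tb,\qquad \dot a\equiv\frac{qa}{2\epsilon\omega}|D|y-\frac{y'}\omega .
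\end{equation}
Here $\equiv$ means equality up to a compact operator from $H^{m+1}$ to $H^m$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:DN} and \ref{lem:hadamard}, the left-hand sides of \eqref{eq:s1}--\eqref{eq:s3} define an operator $(H^m)^3\to(H^{m-1})^3$ that depends smoothly on $X\in H^{m+1}$.

At a smooth curve, $\Lambda$ is the sum of the two Dirichlet-to-Neumann operators of $1-\Delta$. Each is a classical pseudodifferential operator whose principal symbol is $|\xi|$ with respect to arc length \cite[Chapter 7]{taylor}. In one dimension this symbol is unchanged when we pass to densities with respect to another parameter. Thus $\Lambda-2|D|$ has order zero, and so does the commutator of $|D|$ with a smooth function. In terms of $z:=\tb\cdot W$ and $w:=n\cdot W$, the operator is a compact perturbation of
\[
(z,w,a)\mapsto\big(2\epsilon|D|z,\ w',\ -\nu a'+qz'+2\epsilon|D|w\big).
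\]
This system is triangular and Fredholm of index zero for every $m\ge2$. As for $\Hc$, it follows that the kernel of the full operator consists of smooth functions. By hypothesis the kernel is trivial, so the operator is invertible for every $m$. Invertibility persists in an $H^{m+1}$-neighborhood, and the same index argument applies at each smooth curve there. This proves the first two assertions.

Now differentiate the system. The coefficients and the solution are smooth at $X$. The derivatives $\dot W$, $\dot a$, $\dot\tb$, $\dot n$, $\dot\omega$, $\dot q$ and the derivative of $DqW$ are bounded in $H^m$ by $C\|\dot X\|_{m+1}$. By Lemma \ref{lem:DN}, $\dot\Lambda W$ is bounded in $H^{m-1/2}$. The terms containing $\dot\epsilon$ have rank one.

The derivative of \eqref{eq:s2} shows that $(n\cdot\dot W)'$ is bounded in $H^m$. Hence $n\cdot\dot W\equiv0$. Up to compact operators into $H^{m-1}$, we have $\dot p=-\nu y''/\omega$. In the same sense, the derivatives of \eqref{eq:s1} and \eqref{eq:s3} read
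\[
2\epsilon|D|(\tb\cdot\dot W)=\frac{\nu a}\omega|D|^2y,\qquad -\nu\dot a'+q\,(\tb\cdot\dot W)'=\frac\nu\omega y''.
\]
Inverting $|D|$ and the derivative modulo constants gives \eqref{eq:symbol}.
\end{proof}

\begin{theorem}\label{thm:failure}
Let $d=2$, $\beta=0$, $0<\delta\le1$ and $\alpha=0$, and assume (R). For all $X_0$ in a residual subset of $\Ec$, no iterate is stationary, and either the iteration breaks down after finitely many steps or
\[
\sup_k\|\kappa(X_k)\|_{L^\infty}=\infty.
\]
In particular, every $C^\infty$-neighborhood of a smooth stationary curve contains initial curves for which the iteration does not converge in $C^2$ to an embedded curve.
\end{theorem}

\begin{proof}
Let $\Uc_k$ be the set of $X_0\in\Ec$ for which $X_0,\dots,X_{k-1}$ are nonstationary and the first $k$ steps do not break down. An index $i$ indicates a quantity belonging to $X_i$. By Lemma \ref{lem:step}, $\Uc_k$ is open, and $X_k$ is a continuous function of $X_0\in\Uc_k$ in the $C^\infty$ topology. Apply the lemma with $m=k+1,\dots,2$. It shows that all smooth curves sufficiently $H^{k+2}$-close to a given $X_0\in\Uc_k$ belong to $\Uc_k$. It also shows that $X_0\mapsto X_k$ extends to a smooth map from $H^{k+2}$ to $H^2$ near that curve.

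\textbf{Step 1: The derivative of $k$ steps.}
We have $n_{i+1}\cdot\tb_i=-\tb_{i+1}\cdot n_i=-a_i\omega_i/\omega_{i+1}$. For $y_i:=n_i\cdot\dot X_i$, formula \eqref{eq:symbol} therefore gives
\[
y_{i+1}\equiv-\frac{\nu a_i^2}{2\epsilon_i\omega_{i+1}}|D|y_i.
\]
Compact operators form an ideal. Hence, up to compact operators from $H^{k+m}$ to $H^m$, for $m\ge2$,
\[
y_k\equiv c_k|D|^ky_0,\qquad c_k:=\prod_{i<k}\Big(-\frac{\nu a_i^2}{2\epsilon_i\omega_{i+1}}\Big).
\]
The curvature and the residual of $X_k$ are smooth maps from $H^{k+2}$ to $L^2$. Up to compact operators between these spaces,
\begin{equation}\label{eq:curv}
\dot\kappa_k\equiv\omega_k^{-2}c_k|D|^{k+2}y_0,\qquad \dot p_k\equiv\nu\omega_k\dot\kappa_k.
\end{equation}

\textbf{Step 2: Every nonempty open subset of $\Uc_k$ contains a curve for which $c_k$ is not identically zero.}
Suppose that $i<k$, and that $c_i$ has no zero on a closed interval $L$ of positive length for all $X_0$ in a nonempty open subset $O$ of the given set. This holds for $i=0$, since $c_0=1$.

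Assume that $a_i=0$ on $L$ for all $X_0\in O$. Then $\dot a_i=0$ on $L$. By \eqref{eq:symbol}, the map $y_0\mapsto\omega_i^{-1}c_i(|D|^iy_0)'$ would be compact from $H^{i+3}$ to $H^2(L)$. Testing with $y_0(s)=N^{-i-3}\cos(Ns)$, $N\to\infty$, shows that it is not. So $a_i$ is nonzero at some point of $L$ for some $X_0\in O$. After shrinking $O$ and $L$, the hypothesis holds for $i+1$. The claim follows by induction.

\textbf{Step 3: Baire category.}
The set $\{X_0\in\Uc_k:p_k=0\}$ is relatively closed in $\Uc_k$. By Step 2 and \eqref{eq:curv} it has empty interior, so it is nowhere dense. It remains to show that, for each $B\in\mathbb N$, the set
\[
\mathcal F_B:=\Big\{X_0\in\bigcap_k\Uc_k:\ \sup_k\|\kappa_k\|_{L^\infty}\le B\Big\}
\]
is nowhere dense.

Otherwise $\mathcal F_B$ is dense in an open set $O\subset\Ec$. We may assume that $O$ consists of the smooth curves in an $H^{k+2}$-ball, for some $k\ge1$. By continuity, $\|\kappa_k\|_{L^\infty}\le B$ on the nonempty open set $O\cap\Uc_k$. By Step 2, choose $X_0$ in this set and $s_0\in\T$ with $c:=\omega_k^{-2}|c_k|(s_0)>0$.

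Let $L_j$ be intervals shrinking to $s_0$. Let $\varphi_j$ be smooth functions supported in $L_j$, with mean zero and $\|\varphi_j\|_{L^2}=1$. The fields
\[
V_j:=(|D|^{-k-2}\varphi_j)\,n_0
\]
are smooth, and they are bounded and weakly null in $H^{k+2}$. For all sufficiently small $t>0$, the curves $X_0+tV_j$ belong to $O\cap\Uc_k$ for every $j$. Taylor's formula and \eqref{eq:curv} give, as $j\to\infty$,
\[
2B|L_j|^{1/2}\ge\|\kappa_k(X_0+tV_j)-\kappa_k(X_0)\|_{L^2(L_j)}\ge t(c-o(1))-Ct^2.
\]
For a fixed small $t<c/C$ this is a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{thm:failure} does not exclude convergence for special initial curves, in weaker topologies, or on a fixed mesh. It is therefore consistent with the computations in \cite{source}.
\end{remark}

\section{Conclusion}

For smooth data and the kernels (K1)--(K2), the first and second shape derivatives of the nonlocal identification problem converge to their local counterparts. Smooth nondegenerate stationary interfaces of the local problem persist for small horizons. Near them, the Newton iteration with an interface term in the regularization and residual-proportional weights converges quadratically, uniformly in the horizon. For bounded kernels in the plane, omitting that term destroys $C^2$ convergence for generic smooth initial curves. We have not treated sharply truncated or nonsymmetric kernels, the endpoint rate $\theta=1$, or the finite element discretization.

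\appendix
\section{Proofs}
\label{app}

\subsection{Proof of Lemma \ref{lem:consistency}}
\label{app:consistency}

\begin{proof}
Solutions of local transmission problems with smooth boundaries gain two Sobolev derivatives in each phase, up to the interface and the outer boundary \cite[Chapter 4]{mclean}. We pull back to $\Sigma$ and take $K$ large. Then $u_0$ and $v_0$ are bounded in $C^2(\overline{\Omega_1})$ and $C^2(\overline{\Omega_2})$, uniformly in a $C^K$-neighborhood of $\Sigma$. They are continuous and vanish on $\Omega_0$, so they are uniformly Lipschitz.

By Lemma \ref{lem:basic} we may assume that $\delta>0$ is small. Let $N_t$ be the $t$-neighborhood of $\Gamma\cup\partial\Omega$, so that $|N_t|\le Ct$. Let $w\in\{u_0,v_0\}$, and let $F$ be the bounded function with $A^0_\Gamma(w,\cdot)=(F,\cdot)$. We claim that
\begin{equation}\label{eq:residual}
|A^\delta_\Gamma(w,\varphi)-(F,\varphi)|\le C\delta^{1/2}\en{\varphi}\qquad\text{for all }\varphi\in V_\delta.
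\end{equation}

\textbf{Test functions in $H^1_0(\Omega)$.}
Writing $\varphi(x)-\varphi(y)$ as an integral along a segment gives $A^\delta_\Gamma(w,\varphi)=\int_\Omega\mathbf q\cdot\nabla\varphi$, with the nonlocal flux (compare \cite{flux})
\[
\mathbf q(z):=\frac12\int_0^1\!\!\int_{\R^d}\gamma(x,y)(w(x)-w(y))\,\xi\,d\xi\,dt,\qquad x:=z+(1-t)\xi,\quad y:=z-t\xi.
\]
The flux is bounded, because $w$ is Lipschitz. On $\Omega_i\setminus N_\delta$, Taylor's formula and the normalization in (K2) give $\mathbf q=\sigma_{ii}\nabla w+O(\delta)$. Hence
\begin{equation}\label{eq:flux}
|A^\delta_\Gamma(w,\varphi)-A^0_\Gamma(w,\varphi)|\le C\min\big\{\delta^{1/2}\|\nabla\varphi\|_{L^2},\ \delta\|\nabla\varphi\|_{L^\infty}\big\}.
\end{equation}

\textbf{General test functions.}
Let $\varphi\in V_\delta$, and let $\tilde\varphi$ be its mollification at scale $\delta$. The density of $\mu$ is at least $\frac12\delta^{-d-2}$ for $|x-y|<\delta$. The Cauchy--Schwarz inequality therefore gives
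\[
\|\nabla\tilde\varphi\|_{L^2}+\delta^{-1}\|\varphi-\tilde\varphi\|_{L^2}\le C\en{\varphi}.
\]
The function $\tilde\varphi$ vanishes at distance greater than $\delta$ from $\Omega$. By integration along the normals, its $L^2$ norm on the $\delta$-neighborhood of $\partial\Omega$ is at most $C\delta\|\nabla\tilde\varphi\|_{L^2}$. Put
\[
\varphi_1:=\min\{1,\dist(\cdot,\Omega_0)/\delta\}\,\tilde\varphi\in H^1_0(\Omega),\qquad\varphi_2:=\varphi-\varphi_1.
\]
Then
\[
\|\nabla\varphi_1\|_{L^2}+\en{\varphi_2}+\delta^{-1}\|\varphi_2\|_{L^2}\le C\en{\varphi}.
\]
The contribution of $\varphi_1$ to \eqref{eq:residual} is controlled by \eqref{eq:flux}, and $|(F,\varphi_2)|\le C\delta\en{\varphi}$.

Let $\zeta$ be a cutoff with Lipschitz constant $1/\delta$ that equals one on $N_\delta$ and vanishes outside $N_{2\delta}$. For $x\in\Omega\setminus N_\delta$, the integrals $\int_{|y-x|>t}\gamma(x,y)(w(x)-w(y))\,dy$ are bounded uniformly in $t>0$, since the linear term cancels. Using the symmetry of $\gamma$ and letting $t\to0$, we get
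\[
|A^\delta_\Gamma(w,(1-\zeta)\varphi_2)|\le C\|\varphi_2\|_{L^2}\le C\delta\en{\varphi}.
\]
Only pairs with a point in $N_{2\delta}$ contribute to the remaining term, so
\[
|A^\delta_\Gamma(w,\zeta\varphi_2)|\le C|N_{2\delta}|^{1/2}\en{\zeta\varphi_2}\le C\delta^{1/2}\big(\en{\varphi_2}+\delta^{-1}\|\varphi_2\|_{L^2}\big).
\]
This proves \eqref{eq:residual}.

\textbf{Error estimates.}
Let $e:=u_\delta-u_0$. Coercivity and \eqref{eq:residual} with $w=u_0$ give $\en{e}\le C\delta^{1/2}$. The right-hand sides of the two adjoint equations differ by $e$, so the same argument applies to $v_\delta-v_0$. Finally,
\[
j_\delta-j_0=(u_0-\bar u,e)+\tfrac12\|e\|_{L^2}^2.
\]
The last term is $O(\delta)$. By \eqref{eq:residual} with $w=v_0$, the two state equations and \eqref{eq:flux},
\[
-(u_0-\bar u,e)=A^\delta_\Gamma(v_0,e)+O(\delta)=A^0_\Gamma(u_0,v_0)-A^\delta_\Gamma(u_0,v_0)+O(\delta)=O(\delta).\qedhere
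\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:DN}}
\label{app:DN}

\begin{proof}
For a function $W$ on $\Sigma$ put $W^\sharp(\tau):=W\circ\psi_\tau$. Let $s$ be an integer. The proof of \eqref{eq:key} shows that $W\mapsto W^\sharp$ is bounded from $H^s$ to $L^2(\Sigma;H^s(Q))$ and from $H^{s+1}$ to $H^1(\Sigma;H^s(Q))$. By interpolation,
\begin{equation}\label{eq:half}
\|W^\sharp\|_{H^s(Q;H^{1/2})}\le C\|W\|_{s+1/2}.
\end{equation}
Let $\tilde E:H^{1/2}\to H^1_0(\Omega)$ be a bounded right inverse of the trace. Let $\Psi_\tau:=\phi_\tau+E_{\ell_0}h(\cdot,\tau)$, and let $\mathfrak a_\tau$ be the pull-back of the $H^1(\Omega)$ product by $\Psi_\tau$. The pull-back of the least-norm extension of $W\circ X^{-1}$ is
\[
U(\tau)=\tilde EW^\sharp(\tau)+U^0(\tau).
\]
Here $U^0(\tau)\in H^1_0(\Omega\setminus\Sigma)$ is determined by the condition that $\mathfrak a_\tau(U(\tau),\cdot)$ vanishes on this space.

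This is a coercive problem whose coefficients are smooth functions of $h$ with values in $L^\infty(\Omega;\Ab)$. So Step 2 in the proof of Theorem \ref{thm:smooth} applies, with $H^1_0(\Omega\setminus\Sigma)$ in place of $V_\delta$. It shows that $W^\sharp\mapsto\mathfrak a_\tau(U(\tau),\cdot)$ is a bounded operator from $H^m(Q;H^{1/2})$ to $H^m(Q;H^{-1}(\Omega))$, which depends smoothly on $h$. As in Step 3 of that proof,
\[
\langle\Lambda(h)W,V\rangle=\int_Q\chi(\tau)\,\mathfrak a_\tau\big(U(\tau),\tilde EV^\sharp(\tau)\big)\,d\tau.
\]
Apply \eqref{eq:half} to $W$ with $s=m$ and to $V$ with $s=-m$. It follows that $\Lambda(h):H^{m+1/2}\to H^{m-1/2}$ is smooth in $h$. The same problem for the single value $\tau=0$ gives the smoothness of $\Lambda(h):H^{1/2}\to H^{-1/2}$. Interpolation yields the intermediate cases.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hadamard}}
\label{app:hadamard}

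\begin{proof}
Since $\beta=0$, the kernel $k:=k_\delta$ is smooth. Write $u:=u_\delta$ and $v:=v_\delta$. For $i=1,2$ and $x\in\overline\Omega$ put
\[
K_i\varphi(x):=\sum_{l=0}^2\sigma_{il}\int_{\Omega_l}k(x-y)\varphi(y)\,dy.
\]
The function $K_i1$ is bounded below by a positive constant. We may therefore define
\[
u^{(i)}:=\frac{f_i+K_iu}{K_i1},\qquad v^{(i)}:=\frac{\bar u-u^{(i)}+K_iv}{K_i1}.
\]
These functions are smooth on $\overline\Omega$. The state and adjoint equations say that $u=u^{(i)}$ and $v=v^{(i)}$ on $\Omega_i$.

Take the given curve as the reference interface, and pull back the integrals in $K_i$ by $\Psi=\Id+E_{\ell_0}h(\cdot,0)$. By Step 1 in the proof of Theorem \ref{thm:smooth}, the functions $u\circ\Psi$ and $v\circ\Psi$ in $L^2$ depend smoothly on $h\in C^1$. Hence $u^{(i)}$, $v^{(i)}$ and
\[
e^{(i)}(x):=\tfrac12(u^{(i)}-\bar u)^2(x)-f_i(x)v^{(i)}(x)+\sum_{l=0}^2\sigma_{il}\int_{\Omega_l}k(x-y)\big(u^{(i)}(x)-u(y)\big)\big(v^{(i)}(x)-v(y)\big)\,dy
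\]
are smooth functions of $h\in C^1$ with values in $C^N(\overline\Omega)$, for every $N$.

To differentiate $j_\delta$, freeze $u^{(i)}$ and $v^{(i)}$, and insert their restrictions to the moving phases into the Lagrangian. After the pull-back, these trial functions form differentiable curves in $L^2$ through the state and the adjoint. The Lagrangian is stationary with respect to both, so its derivative along these curves equals that of $j_\delta$. The transport theorem and the symmetry of $\gamma$ give
\[
j_\delta'(\Gamma)[\Vb]=\int_\Gamma\big(e^{(1)}-e^{(2)}\big)\,\Vb\cdot n\,ds.
\]
Thus $q(X)=(e^{(1)}-e^{(2)})\circ X$. For $m\ge2$ we have $H^m\subset C^1$. The map $(e,X)\mapsto e\circ X$ from $C^N\times H^m$ to $H^m$ has any prescribed number of continuous derivatives once $N$ is large. Therefore $q$ is smooth.
\end{proof}

\end{document}
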